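\documentclass[a4paper,11pt]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\tilde\kappa}
\newcommand{\prob}{\operatorname{Pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Y}[1]{Y_k(#1)}
\newcommand{\mn}{{\wedge_{n,k}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Log-minor distributions via random pairing:\\ A short proof of the tail and variance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

The entropy of a subsystem of jointly Gaussian variables is determined by a principal minor of their covariance matrix. The cost of estimating mean subsystem entropy by sampling therefore depends on how much the logarithms of these minors vary. Schwarze, Chodrow, and Porter gave an exponential tail bound and a variance bound for the log-determinant of a uniformly random principal $k\times k$ submatrix of a positive-definite $n\times n$ matrix with bounded condition number. Their argument uses eigenvalue interlacing, a large-deviation inequality for Markov chains, and the spectral gap of the random-transposition walk.

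We give a self-contained proof, about a page long, that uses none of these results. We draw two independent index sets and pair up the indices in which they differ, so that the remaining randomness consists of fair coin flips. This yields the tail bound with its original constants and the variance bound with the constant $1$ in place of $6$. A second use of the pairing recovers the other two theorems of their paper.

\section{Introduction}\label{sec:introduction}

One way to describe a large system is to average some property over all of its subsystems of a given size. In neuroscience, for instance, Tononi et al.\,(1999) built measures of redundancy and degeneracy from averages of subsystem entropies \cite{Tononi1999}. If the variables are jointly normal with a positive-definite $n\times n$ covariance matrix $M$, the variables with indices in a $k$-element set $I$ have the differential entropy \cite{Ahmed1989}
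\begin{equation}\label{eq:entropy}
    h(M_I)=\frac12\log(\det M_I)+\frac k2\log(2\pi e)\,,
\end{equation}
where $M_I$ is the principal submatrix indexed by $I$. There are usually far too many sets $I$ to enumerate, so one samples them. To control the error, one needs bounds on the fluctuations of the \emph{log-minor} $\log(\det M_I)$.

Schwarze, Chodrow, and Porter (2019) gave such bounds for matrices with condition number at most $\K$ \cite{SCP}. Their main theorem \cite[Theorem~1]{SCP} states that a uniformly random log-minor of size $k$ has exponential tails about its mean, on the scale $\sqrt{k(n-k)/n}\,\log\K$. Following Chatterjee and Ledoux (2009) \cite{Chatterjee2009}, they lifted the problem to the symmetric group. They then combined Cauchy's interlacing theorem with a large-deviation inequality for reversible Markov chains \cite{Ledoux2001} and with the spectral gap of the random-transposition walk, which Diaconis and Shahshahani (1981) had computed using representation theory \cite{Diaconis1981}.

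One can also reach the theorem through a bounded-differences inequality for sampling without replacement. El-Yaniv and Pechyony (2009) \cite{ElYaniv2009} and Cortes et al.\,(2009) \cite[Theorem~5]{Cortes2009} proved such inequalities with martingales, and Sambale and Sinulis (2020) derived one from a modified logarithmic Sobolev inequality \cite{Sambale2020}. These results give Gaussian tails, which are stronger for large deviations. The argument of Cortes et al.\ is the simplest earlier route that we know. It exposes the dependent draws one at a time, bounds the range of each conditional mean by a counting argument, invokes a martingale inequality that rests on Hoeffding's lemma, and passes to complementary sets when $k>n/2$.

Our proof compares two independent index sets $I$ and $J$. Once we pair the elements of $I\setminus J$ with those of $J\setminus I$, it remains only to flip one fair coin per pair to decide which member belongs to $I$. Averaging over a fair coin is just the identity $(e^{x}+e^{-x})/2=\cosh x$. We thus need no spectral gap, no analysis of dependent draws, no Hoeffding's lemma, and no case distinction in $k$. The construction also explains the factor $k(n-k)/n$ in the theorem, as this is the expected number of coins.

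The ingredients have precedents. Comparison with an independent copy is the classical symmetrization device, and our estimate for coin flips is the most elementary case of the method of bounded differences \cite{Azuma1967,McDiarmid1989}. Kwan, Sudakov, and Tran (2019) used a random pairing to encode a half-size subset by independent signs, and they cite earlier occurrences of this idea \cite[Fact~2.7]{Kwan2019}. Van den Berg and Jonasson (2012) used a related reduction and encoding to prove a correlation inequality for subsets of fixed size \cite{Berg2012}. Our contribution is to combine these devices into a direct proof of the log-minor theorem with its stated constants.

We fix notation in Section~\ref{sec:notation} and state the bounds in Section~\ref{sec:results}. Section~\ref{sec:proof1} contains the entire proof of the main theorem, and Section~\ref{sec:proof2} treats the other two theorems of Ref.\,\cite{SCP}. We compare the bounds on an example in Section~\ref{sec:example}, return to subsystem entropy in Section~\ref{sec:sampling}, and close in Section~\ref{sec:conclusions}.

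\section{Notation}\label{sec:notation}

Throughout, $M\in\R^{n\times n}$ is symmetric and positive definite, with largest eigenvalue $\lambda_1$, smallest eigenvalue $\lambda_n$, and condition number $\kappa(M)=\lambda_1/\lambda_n$. A \emph{$k$-set} is a $k$-element subset of $[n]:=\{1,\ldots,n\}$. Two $k$-sets are \emph{neighbors} if they share exactly $k-1$ elements. We write $f(I):=\log(\det M_I)$, with the convention $\det M_\emptyset=1$, and we write $\Y{M}$ for the value of $f$ at a uniformly random $k$-set. Given a bound $\K\geq\kappa(M)$, we set
\[
    L:=\log\K\,,\qquad \delta:=\frac{k(n-k)}{n}\,,\qquad \mn:=\min\{k,n-k\}\,.
\]
Because $\max\{k,n-k\}\geq n/2$, we have $\mn\leq2\delta$.

We assume that $0<k<n$ and $\K>1$. Otherwise, $\Y{M}$ is constant and the exponent in the tail bound below is undefined. Logarithms are natural; any other base greater than $1$ rescales $\Y{M}$ and $L$ by the same factor.

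\section{Bounds on the distribution of log-minors}\label{sec:results}

We begin with the main theorem of Ref.\,\cite{SCP}.

\begin{theorem}[Tail and variance of log-minors]\label{th:main}
If $M$ is a positive-definite $n\times n$ matrix and $\kappa(M)\leq\K$, then
\begin{equation}\label{eq:tail}
    \prob\left(|\Y{M}-\E[\Y{M}]|\geq r\right)\leq3\exp\left(-\frac{r}{\log\K}\sqrt{\frac{n}{k(n-k)}}\right)
\end{equation}
for all $r\geq0$, and
\begin{equation}\label{eq:var}
    \var(\Y{M})\leq\frac{k(n-k)}{n}(\log\K)^2\,.
\end{equation}
\end{theorem}

\begin{remark}
The tail bound \eqref{eq:tail} is exactly the one stated in Ref.\,\cite{SCP}, and the variance bound there is six times the one in \eqref{eq:var}. The large-deviation inequality quoted in that paper is one-sided, and inserting the spectral gap $2/n$ into it gives $3\exp(-r/(L\sqrt{2\delta}))$ for each tail separately. Our proof confirms that the stronger, two-sided statement \eqref{eq:tail} is correct.
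\end{remark}

The same pairing gives the next result, which plays no role in the proof of Theorem~\ref{th:main}.

\begin{theorem}[Support and refined variance of log-minors]\label{th:refined}
If $M$ is a positive-definite $n\times n$ matrix and $\kappa(M)\leq\K$, then the values of $\Y{M}$ lie in an interval of length $\mn\log\K$, and
\begin{equation}\label{eq:refined}
    \var(\Y{M})\leq\frac{\mn(n-\mn+1)}{4n}(\log\K)^2\leq\frac{\mn}{4}(\log\K)^2\,.
\end{equation}
If $M$ is also diagonal, then
\begin{equation}\label{eq:diag}
    \var(\Y{M})\leq\frac{k(n-k)}{4(n-1)}(\log\K)^2\,.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{th:refined} contains Theorems~2 and~3 of Ref.\,\cite{SCP}. The former has the variance bound $(\mn\log\K)^2/4$, which is quadratic in $\mn$, whereas \eqref{eq:refined} is linear. One can also extract the linear bound $\mn(\log\K)^2/4$ from the estimates of martingale increments in Ref.\,\cite{Cortes2009}.
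\end{remark}

\section{Proofs of the bounds}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

We need one fact about determinants and one about coin flips. The first is obtained from interlacing in Ref.\,\cite{SCP}, and the second is classical \cite{Azuma1967,McDiarmid1989}. We prove both directly.

\begin{prop}[Exchanging one index]\label{prop:swap}
If $I$ and $I'$ are neighbors, then $|f(I)-f(I')|\leq L$.
\end{prop}

\begin{proof}
Every Rayleigh quotient of $M_I$ is a Rayleigh quotient of $M$, so the eigenvalues of $M_I$ lie in $[\lambda_n,\lambda_1]$. The diagonal entries of $(M_I)^{-1}$ therefore lie in $[1/\lambda_1,1/\lambda_n]$. By Cramer's rule, one of them is $\det M_{I\cap I'}/\det M_I$. Likewise, $\det M_{I\cap I'}/\det M_{I'}$ lies in this interval. The quotient of these two numbers thus lies in $[1/\K,\K]$.
\end{proof}

\begin{prop}[Averaging over fair coins]\label{prop:coins}
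Suppose that $F:\{-1,1\}^d\to\R$ changes by at most $2c$ whenever one sign is flipped. For independent fair signs, $\E[e^F]\leq e^{\E[F]+dc^2/2}$.
\end{prop}

\begin{proof}
The case $d=0$ is trivial. For $d\geq1$, write $F(x,\pm1)=G(x)\pm H(x)$. Then $|H|\leq c$, so
\[
    \E[e^F]=\E[e^G\cosh H]\leq \E[e^G]\cosh c\leq\E[e^G]\,e^{c^2/2}\,.
\]
The function $G$ is the average of $F(\cdot,1)$ and $F(\cdot,-1)$, so it satisfies the hypothesis and has the same mean as $F$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $w:=(f-\E[\Y{M}])/(L\sqrt\delta)$. Draw independent uniformly random $k$-sets $I$ and $J$, and let $W:=w(I)$ and $d:=|I\setminus J|=|J\setminus I|$. Each index lies in $I\setminus J$ with probability $k(n-k)/n^2$, so $\E[d]=\delta$. We also have $d\leq\mn\leq2\delta$.

Pair $I\setminus J$ with $J\setminus I$ by a uniformly random bijection. Let $P$ record the set $I\cap J$ and the set of $d$ unordered pairs, but not which member of each pair belongs to $I$. A given value of $P$ arises from exactly $2^d$ outcomes, one for each choice of these members, and each outcome has probability $\binom nk^{-2}/d!$. Conditional on $P$, the choices are therefore $d$ independent fair signs.

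Consider $F:=w(I)-w(J)$ as a function of these signs. Flipping all signs interchanges $I$ and $J$, so $\E[F\mid P]=0$. Flipping one sign replaces each of $I$ and $J$ by a neighbor, so it changes $F$ by at most $2/\sqrt\delta$, by Proposition~\ref{prop:swap}. Proposition~\ref{prop:coins} and the inequality $e^x\leq1+2x$ on $[0,1]$ give
\[
    \E[e^F\mid P]\leq e^{d/(2\delta)}\leq1+\frac d\delta\,.
\]
Taking expectations and using the independence of $I$ and $J$, we obtain
\[
    \E[e^W]\,\E[e^{-W}]=\E[e^F]\leq2\,.
\]
Both factors on the left are at least $1$, because $\E[W]=0$. Numbers $a,b\geq1$ satisfy $a+b\leq1+ab$, so
\begin{equation}\label{eq:key}
    \E[e^W+e^{-W}]\leq3\,.
\end{equation}

Because $e^{|W|}\leq e^W+e^{-W}$, Markov's inequality gives $\prob(|W|\geq t)\leq3e^{-t}$. With $t=r/(L\sqrt\delta)$, this is \eqref{eq:tail}. Because $2+W^2\leq e^W+e^{-W}$, we also have $\E[W^2]\leq1$, which is \eqref{eq:var}.
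\end{proof}

\subsection{Proof of Theorem~\ref{th:refined}}\label{sec:proof2}

We now apply the pairing to second moments. This gives a short proof of the Poincar\'e inequality for $k$-sets, which expresses the known spectral gap of the Bernoulli--Laplace model \cite{Diaconis1987}.

\begin{prop}[Poincar\'e inequality for $k$-sets]\label{prop:poincare}
If $(K,K')$ is a uniformly random ordered pair of neighbors, then
\[
    \var(\Y{M})\leq\frac\delta2\,\E\left[(f(K)-f(K'))^2\right]\,.
\]
\end{prop}

\begin{proof}
Take $I$, $J$, and $P$ as in Section~\ref{sec:proof1}. Conditional on $P$, we can write $f(I)=g(\varepsilon)$ and $f(J)=g(-\varepsilon)$, where $\varepsilon$ is the vector of signs and $g(\varepsilon)=\sum_{A\subseteq[d]}g_A\prod_{j\in A}\varepsilon_j$. Let $\varepsilon^{(j)}$ be $\varepsilon$ with its $j$th sign flipped. The monomials are orthonormal, so
\[
    \E_\varepsilon\left[(g(\varepsilon)-g(-\varepsilon))^2\right]
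    =4\sum_{|A|\text{ odd}}g_A^2
    \leq4\sum_A|A|\,g_A^2
    =\sum_{j=1}^d\E_\varepsilon\left[(g(\varepsilon)-g(\varepsilon^{(j)}))^2\right]\,.
\]
Now average over $P$. The left-hand side becomes $2\var(\Y{M})$. The right-hand side becomes a weighted sum of $(f(K)-f(K'))^2$ over ordered pairs of neighbors, with total weight $\E[d]=\delta$. All weights are equal, because the construction is invariant under permutations of $[n]$ and these act transitively on ordered pairs of neighbors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:refined}]
One can pass between any two $k$-sets in at most $\mn$ exchanges, so the claim about the values of $\Y{M}$ follows from Proposition~\ref{prop:swap}.

Suppose that $N\geq2$ numbers $x_1,\ldots,x_N$ have mean $\bar x$ and lie in an interval of length $L$. Then
\begin{equation}\label{eq:interval}
    \frac{1}{N(N-1)}\sum_{i\neq j}(x_i-x_j)^2=\frac{2}{N-1}\sum_i(x_i-\bar x)^2\leq\frac{NL^2}{2(N-1)}\,,
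\end{equation}
because replacing $\bar x$ by the midpoint of the interval cannot decrease the second sum.

In Proposition~\ref{prop:poincare}, condition on $K\cap K'$ if $k\leq n/2$ and on $K\cup K'$ otherwise. Then $(K,K')$ is a uniformly random pair of distinct members of a family of $N=n-\mn+1$ mutual neighbors. By Proposition~\ref{prop:swap}, the values of $f$ on this family lie in an interval of length $L$. Using \eqref{eq:interval} and $\delta=\mn(N-1)/n$, we obtain \eqref{eq:refined}.

If $M$ is diagonal, then $f(K)-f(K')=\log M_{ii}-\log M_{jj}$ for a uniformly random pair of distinct indices $i$ and $j$. Proposition~\ref{prop:poincare} and \eqref{eq:interval} with $N=n$ then give \eqref{eq:diag}.
\end{proof}

\section{Example}\label{sec:example}

Let $n$ be even, and let $D$ be a diagonal matrix with half of its diagonal entries equal to $\K$ and half equal to $1$. This is Example~E1 of Ref.\,\cite{SCP}. The variable $\Y{D}/L$ is hypergeometric, and its variance attains the bound \eqref{eq:diag}. The first bound in \eqref{eq:refined} exceeds $\var(\Y{D})$ by the factor
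\[
    \left(1+\frac{1}{n-\mn}\right)\left(1-\frac1n\right)<1+\frac1n\,.
\]
In Table~\ref{tab:example}, we evaluate the bounds for $n=20$ and $\K=3$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$k$ & $\var(\Y{D})$ & First bound in \eqref{eq:refined} & Bound \eqref{eq:var} & \cite[Theorem~1]{SCP}\\
\midrule
$1$ or $19$ & $0.302$ & $0.302$ & $1.147$ & $6.880$\\
$5$ & $1.191$ & $1.207$ & $4.526$ & $27.156$\\
$10$ & $1.588$ & $1.660$ & $6.035$ & $36.208$\\
\bottomrule
\end{tabular}
\caption{The log-minor variance of $D$, together with three bounds that hold for all positive-definite $20\times20$ matrices with condition number at most $3$.}
\label{tab:example}
\end{table}

\section{Estimating mean subsystem entropy}\label{sec:sampling}

Draw $q$ independent uniformly random $k$-sets $I_1,\ldots,I_q$, and let $S_h:=q^{-1}\sum_{i}h(M_{I_i})$. This is an unbiased estimator of the mean entropy of subsystems of size $k$.

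\begin{cor}[Standard error for Gaussian systems]\label{cor:se}
For a normal distribution whose covariance matrix $M$ is positive definite with $\kappa(M)\leq\K$, the standard deviation of $S_h$ is at most $\frac14\sqrt{\mn/q}\,\log\K$.
\end{cor}

\begin{proof}
By \eqref{eq:entropy} and independence, $\var(S_h)=\var(\Y{M})/(4q)$. Now apply \eqref{eq:refined}.
\end{proof}

This estimate appears in Corollary~1 of Ref.\,\cite{SCP}. It requires a variance bound that is linear in $\mn$, so it does not follow from the quadratic bound in Theorem~2 of that paper. The bound \eqref{eq:refined} supplies the missing step.

\section{Conclusions}\label{sec:conclusions}

For a positive-definite matrix with bounded condition number, both parts of the main theorem of Schwarze, Chodrow, and Porter follow from the single inequality \eqref{eq:key}. We obtained that inequality by pairing two independent index sets and averaging over fair coins.

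The matrix enters the proof of Theorem~\ref{th:main} only through Proposition~\ref{prop:swap}, so the same proof applies to any function of $k$-sets whose values at neighbors differ by at most $L$. Schwarze, Chodrow, and Porter also conjectured that diagonal matrices maximize the log-minor variance for a given condition number \cite[Conjecture~1]{SCP}. For even $n$, Section~\ref{sec:example} shows that this holds up to a factor of $1+1/n$. We do not settle the exact conjecture.

\begin{thebibliography}{99}

\bibitem{Tononi1999}
G. Tononi, O. Sporns, and G. M. Edelman. Measures of degeneracy and redundancy in biological networks. \emph{Proc. Natl. Acad. Sci. USA}, 96:3257--3262, 1999.

\bibitem{Ahmed1989}
N. A. Ahmed and D. V. Gokhale. Entropy expressions and their estimators for multivariate distributions. \emph{IEEE Trans. Inform. Theory}, 35:688--692, 1989.

\bibitem{SCP}
A. C. Schwarze, P. S. Chodrow, and M. A. Porter. Log-minor distributions and an application to estimating mean subsystem entropy. arXiv:1901.09456, 2019.

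\bibitem{Chatterjee2009}
S. Chatterjee and M. Ledoux. An observation about submatrices. \emph{Electron. Commun. Probab.}, 14:495--500, 2009.

\bibitem{Ledoux2001}
M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{Diaconis1981}
P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 57:159--179, 1981.

\bibitem{ElYaniv2009}
R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. \emph{J. Artificial Intelligence Res.}, 35:193--234, 2009.

\bibitem{Cortes2009}
C. Cortes, M. Mohri, D. Pechyony, and A. Rastogi. Stability analysis and learning bounds for transductive regression algorithms. arXiv:0904.0814, 2009.

\bibitem{Sambale2020}
H. Sambale and A. Sinulis. Concentration inequalities on the multislice and for sampling without replacement. arXiv:2010.16289, 2020.

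\bibitem{Azuma1967}
K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem{McDiarmid1989}
C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Kwan2019}
M. Kwan, B. Sudakov, and T. Tran. Anticoncentration for subgraph statistics. \emph{J. London Math. Soc.}, 99:757--777, 2019. arXiv:1807.05202.

\bibitem{Berg2012}
J. van den Berg and J. Jonasson. A BK inequality for randomly drawn subsets of fixed size. \emph{Probab. Theory Related Fields}, 154:835--844, 2012. arXiv:1105.3862.

\bibitem{Diaconis1987}
P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 18:208--218, 1987.

\end{thebibliography}

\end{document}
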